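# Calibration of Misspecified Simulators at a Nearly Parametric Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast the posterior on the best-fitting parameters of a deterministic simulator can be recovered from $m$ runs at parameters drawn from the prior. For Kernel ABC, Kisamori, Kanagawa and Yamazaki proved a rate slower than $m^{-1/4}$ under a projection condition, an eigenvalue condition and a range condition. We show that the projection condition excludes misspecified data, and that the minimax rate under the three conditions is $m^{-1/3}$. Our main result replaces all three by subanalyticity of the simulator and the prior, which permits branching, constraints and singularities. One fixed linear combination of ABC estimates then attains the rate $m^{-1/2+o(1)}$, for every observation and in every dimension. The term $o(1)$ cannot be removed by any estimator that sees the prior only through the simulations.

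## 1 Introduction

A simulator $r(x,\theta)$ has to be fitted to observations before its predictions can be used. Often it can only be run forward, and it is meant for inputs distributed differently from the training inputs. Kisamori et al. (2020) address this problem with Kernel ABC (Nakagome et al., 2013), a kernel version of approximate Bayesian computation. Their target is the prior conditioned on the event that the simulator gives the best importance-weighted fit to the data. Their main theorem bounds the error in the kernel mean of this posterior by $O_p(m^{-b/(1+4b)})$, where $m$ counts simulations and $b>1$ is an eigenvalue decay exponent.

Two difficulties stand in the way of a general guarantee. The first is *misspecification*: the data usually lie outside the set of outputs that the simulator can produce. The theorem above treats this through a projection condition. We show that this condition forces the data to lie in the support of the outputs. Away from the support, Kernel ABC is in general inconsistent.

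The second difficulty is *singularity*. The best fit may occur on the boundary of the parameter space, at a branch of an IF-ELSE rule, or on a singular set of parameters. Then ordinary ABC can have error of order at least $1/\log m$, however its tolerance is tuned.

Later theory for conditional mean embeddings (Li et al., 2022; Meunier et al., 2024; see also Blanchard and Mücke, 2018) gives the rate $m^{-b/(1+3b)}$ at the corresponding smoothness, and faster uniform rates under an additional embedding condition. It concerns the regression function and does not find the best fit to data outside the support. The ABC rates of Barber et al. (2015) and Biau et al. (2015) assume smooth densities and deteriorate with the dimension. Frazier et al. (2020) treat misspecification as the amount of observed data grows. We know of no earlier polynomial rate in $m$ that covers both difficulties.

We obtain two improvements.

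- **Under the original conditions,** Kernel ABC converges at the rate $m^{-1/3}$, and the eigenvalue condition is not needed. This rate is minimax, even among adaptive methods that know the prior. At almost every point of the support the rate is $m^{-1/2}$ up to logarithms (Theorems 1 and 2).
- **For subanalytic problems,** new weights give the rate $m^{-1/2+o(1)}$ without any of the original conditions. The data are arbitrary, and the best fit need not be unique or nondegenerate (Theorems 3 and 4).

The new weights extrapolate ABC to zero tolerance. Extrapolation has been applied to tempered posteriors at finite temperature (Xi et al., 2025) and to nearest-neighbour regression (Okuno and Shimodaira, 2020). Our coefficients combine the transformation of Levin (1973) with generalized Richardson extrapolation (Sidi, 1997, 2010). Zero-temperature limits and power-logarithm expansions are also well studied (Hwang, 1980; Watanabe, 2009; Bras, 2022; Larsson, 2026). Our contribution is to show that a single rule of growing order, chosen without knowing the singularity, makes the bias nearly parametric while amplifying the noise by only $m^{o(1)}$.

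Sec. 2 fixes the setting and Sec. 3 describes the method. Sec. 4 states the results, and Sec. 5 works out two examples. Proofs not given in the text are in the Appendix.

## 2 Background

### 2.1 Calibration under Covariate Shift

The inputs $X_1,\dots,X_n$, the observations $Y\in\mathbb R^n$ and the importance weights $\beta(X_i)\in(0,\infty)$ are fixed. Let $\pi$ be a prior on $\Theta\subset\mathbb R^d$, and let $r^n(\theta):=(r(X_i,\theta))_{i=1}^n$ be measurable. For $\vartheta\sim\pi$, denote the law of $r^n(\vartheta)$ by $P$ and its support by $S$. For a fixed $\sigma>0$, put
$$
|y|_\beta^2:=\sigma^{-2}\sum_{i=1}^n\beta(X_i)y_i^2,\qquad L(\theta):=\tfrac12|r^n(\theta)-Y|_\beta^2,\qquad L^*:=\operatorname{ess\,inf}_\pi L .
$$
When $S$ has a unique point nearest to $Y$ in this norm, we call it $r^*$. The simulations are the pairs $(\theta_j,y_j)_{j=1}^m$, with $\theta_j\sim\pi$ independent and $y_j=r^n(\theta_j)$.

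### 2.2 Kernel ABC and Its Known Guarantee

Let $k_\Theta$ be a continuous kernel on $\mathbb R^d$ with $k_\Theta(\theta,\theta)\le1$. Write $\mathcal H_\Theta$ for its reproducing kernel Hilbert space (RKHS) and $\varphi(\theta):=k_\Theta(\cdot,\theta)$. Let $F:S\to\mathcal H_\Theta$ be a version of
$$
F(y)=\mathbb E[\varphi(\vartheta)\mid r^n(\vartheta)=y].
$$
On outputs we use $k(y,y'):=\exp(-|y-y'|_\beta^2/2)$, with RKHS $\mathcal H$. Put $k_y:=k(\cdot,y)$ and $C_{yy}:=\int k_y\otimes k_y\,dP(y)$. With $\mathbf K:=(k(y_i,y_j))_{i,j}$, the Kernel ABC estimator is
$$
\hat\mu_\varepsilon(Y):=\sum_{j=1}^m w_j\varphi(\theta_j),\qquad w:=(\mathbf K+m\varepsilon I)^{-1}\big(k(y_j,Y)\big)_{j=1}^m. \tag{1}
$$

Theorem 2 of Kisamori et al. (2020) gives $\|\hat\mu_\varepsilon(Y)-F(r^*)\|=O_p(m^{-b/(1+4b)})$ for $\varepsilon\asymp m^{-b/(1+4b)}$, under the following conditions.

- **(P)** The projection of $k_Y$ onto the closed span of $\{k_y:y\in S\}$ equals $k_{\tilde y}$ for some $\tilde y\in S$.
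- **(E)** The eigenvalues of $C_{yy}$ satisfy $\lambda_i=O(i^{-b})$, with $b>1$.
- **(R)** For some $\xi\in\mathcal H\otimes\mathcal H$, we have $\langle F(y),F(y')\rangle=((C_{yy}\otimes C_{yy})\xi)(y,y')$ on $S\times S$.

### 2.3 Subanalytic Functions

*Subanalytic* will mean globally subanalytic. That is, the set or function is definable in the real field expanded by the restrictions to closed cubes of functions analytic near those cubes. The class is closed under composition and definition by cases. It therefore contains every program with a bounded number of arithmetic operations, roots, comparisons and calls to analytic functions on compact boxes. Such programs may be discontinuous. We use two published facts.

- **(S1)** Let $h(s,\theta)$ be subanalytic, and Lebesgue integrable in $\theta$ for each $s$. Then $\int h(s,\theta)d\theta$ is a finite sum of finite products of subanalytic functions of $s$ and logarithms of positive subanalytic functions of $s$ (Comte et al., 2000; Cluckers and Miller, 2011, Theorem 1.3).
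- **(S2)** For small $s>0$, a subanalytic function of $s$ is either identically zero or equal to $s^{i/q}g(s^{1/q})$. Here $i\in\mathbb Z$, $q\in\mathbb N$, and $g$ is analytic and nonzero at $0$. This is the one-variable case of the preparation theorem (Cluckers and Miller, 2011, Theorem 2.4).

## 3 Proposed Calibration Method

### 3.1 Target Posterior Distribution

A conditional distribution is defined only almost everywhere, so its value at $r^*$ needs a convention. We take the zero-tolerance limit of ABC:
$$
\mu(u):=\frac{\mathbb E[\varphi(\vartheta)\exp(-e^uL(\vartheta))]}{\mathbb E[\exp(-e^uL(\vartheta))]},\qquad \mu^*:=\lim_{u\to\infty}\mu(u). \tag{2}
$$

**Lemma 1.** *If $r^*$ is unique and $F$ is continuous at $r^*$, then $\mu^*$ exists and equals $F(r^*)$.*

Condition (R) makes $F$ continuous, by Theorem 1 below. Thus $\mu^*$ agrees with the target of Kisamori et al. under their hypotheses.

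### 3.2 ABC with Extrapolated Weights

The empirical version of $\mu(u)$ uses powers of the kernel values in (1):
$$
\hat\mu(u):=\frac{\sum_{j}k(y_j,Y)^{e^u}\varphi(\theta_j)}{\sum_{j}k(y_j,Y)^{e^u}} .
$$
For $m\ge16$, set
$$
\tau:=\log\log m,\qquad K:=\lceil(\log m)/\tau\rceil,\qquad M:=\lceil\tau^{2/5}\rceil,\qquad U:=KM^2 .
$$
Let $\mathcal A$ be the set of fractions $i/j$ with $i,j\in\{1,\dots,M\}$. Define
$$
Q(x)=\sum_{l=0}^DQ_lx^l:=(x-1)^K\prod_{a\in\mathcal A}\Big(\frac{x-e^{-a}}{1-e^{-a}}\Big)^{2K},\qquad \gamma_l:=\frac{Q_l\,(U+l)^K}{K!},
$$
so that $D\le3U$. The proposed estimator is
$$
\tilde\mu_m:=\sum_{l=0}^D\gamma_l\,\hat\mu(U+l). \tag{3}
$$
Like (1), it is a weighted sum of the $\varphi(\theta_j)$. The coefficients $\gamma_l$ depend on $m$ alone, and no matrix is inverted.

### 3.3 Posterior Sampling with Kernel Herding

The weights in (3) may be negative. For Gaussian $k_\Theta$, herding (Chen et al., 2010) over a compact set $\Theta_1$ converts the estimate into parameter samples:
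$$
\check\theta_t\in\operatorname*{argmax}_{\theta\in\Theta_1}\Big\{\tilde\mu_m(\theta)-\frac1t\sum_{j<t}k_\Theta(\theta,\check\theta_j)\Big\},\qquad t=1,\dots,m. \tag{4}
$$
This step needs no further simulations.

## 4 Theoretical Analysis

### 4.1 Projection and the Optimal Rate of Kernel ABC

We first determine the scope of the projection condition.

**Lemma 2.** *Condition (P) holds if and only if $Y\in S$.*

Indeed, $k_Y$ and $k_{\tilde y}$ both have norm one. An orthogonal projection that preserves the norm of a vector fixes that vector. So (P) gives $k_Y=k_{\tilde y}$, and hence $Y=\tilde y$. The converse is immediate.

Under (P), therefore, $r^*=Y$. The next result improves the rate in this case and identifies the limit in all other cases.

**Theorem 1.** *Assume (R). There is a bounded operator $A:\mathcal H\to\mathcal H_\Theta$ such that $\bar F(y):=AC_{yy}k_y$ equals $F(y)$ on $S$. For all $Y\in\mathbb R^n$, $m\ge1$ and $\varepsilon>0$,*
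$$
\mathbb E\|\hat\mu_\varepsilon(Y)-\bar F(Y)\|^2\le\frac1{4m\varepsilon}+2\|\xi\|\Big(\varepsilon^2+\frac1m\Big). \tag{5}
$$
*In particular, for every $Y\in S$, the choice $\varepsilon=m^{-1/3}$ estimates $F(r^*)$ with root mean square error $O(m^{-1/3})$. For $P$-almost every $Y$, the choice $\varepsilon=m^{-1/2}$ gives $O(m^{-1/2}(\log m)^{(n+1)/2})$.*

The exponent $1/3$ exceeds $b/(1+3b)$ for every $b$. Restoring (E) does not improve it in the worst case.

**Theorem 2.** *Let $n=1$, $|y|_\beta=|y|$ and $Y=0$. Let $\pi$ be uniform on $[0,1]$ and $k_\Theta$ Gaussian. There are constants $B,c>0$ with the following property. For every $m$ and every procedure that returns an estimate $T$ after $m$ adaptively chosen simulator runs, some simulator satisfies (P), satisfies (R) with $\|\xi\|\le B$, has $\lambda_i\le3^bi^{-b}$ for all $b>1$, and gives*
$$
\Pr\big(\|T-F(r^*)\|\ge cm^{-1/3}\big)\ge1/4 .
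$$

For $Y\notin S$, the limit $\bar F(Y)$ is generally the wrong one, even after rescaling. Suppose that $S=\{s_1,\dots,s_\nu\}$ with $\nu\ge2$, and that $k_\Theta$ is Gaussian. Then (R) holds (Sec. A.3). Let $e_i\in\operatorname{span}\{k_{s_j}\}$ satisfy $e_i(s_j)=\delta_{ij}$. The projection of $k_Y$ onto this span is $\sum_ie_i(Y)k_{s_i}$, so
$$
\bar F(Y)=\sum_ie_i(Y)F(s_i).
$$
The $F(s_i)$ embed mutually singular measures and are thus linearly independent. Each $e_i$ is analytic and not identically zero. Hence, for Lebesgue-almost every $Y$, the limit is not a multiple of $F(r^*)$.

### 4.2 Convergence under Misspecification

From now on (P), (E) and (R) are dropped in favour of the following assumption.

**Assumption 1.** *There are a bounded set $\Theta_0\subset\Theta$ and $s_0>0$ such that:*

1. *$L\ge L^*+s_0$ holds $\pi$-almost everywhere outside $\Theta_0$;*
2. *on $\Theta_0$, the map $r^n$ is subanalytic and $\pi$ has a subanalytic Lebesgue density;*
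3. *every function in $\mathcal H_\Theta$ is real analytic on $\mathbb R^d$.*

For bounded $\Theta$, the first item holds with $\Theta_0=\Theta$. The second covers uniform and Gaussian priors, and the third holds for the Gaussian kernel. The assumption neither implies nor follows from (R).

The first step is an expansion of $\mu(u)$ whose remainder is controlled uniformly in the truncation orders.

**Lemma 3.** *Under Assumption 1, $\mu^*$ exists. There are $q\in\mathbb N$ and constants $C,\rho,u_0\ge1$ and $\lambda\ge0$ with the following properties. For $u\ge u_0$,*
$$
Z(u):=\mathbb E\exp\big(-e^u(L(\vartheta)-L^*)\big)\ge e^{-\lambda u}/C .
$$
*For all integers $J,K\ge1$ there are $g_{ji}\in\mathcal H_\Theta$, with $g_{00}=\mu^*$, such that for $u\ge\max(u_0,J)$,*
$$
\Big\|\mu(u)-\sum_{j=0}^{J-1}\sum_{i=-qj}^{K}g_{ji}\,e^{-ju/q}u^{-i}\Big\|\le C(\rho/u)^K+e^{-Ju/(2q)} . \tag{6}
$$

The coefficients in (3) are built to cancel the nonconstant terms of (6).

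**Lemma 4.** *Let $\Lambda h:=\sum_l\gamma_lh(U+l)$. Then:*

1. *$\Lambda1=1$, and $\Lambda(u^{-i})=0$ for integers $1\le i\le K$;*
2. *$\Lambda(e^{-au}u^{-i})=0$ for $a\in\mathcal A$ and integers $-K<i\le K$;*
3. *$\sum_l|\gamma_l|\le(3M)^{5U}$.*

These two lemmas yield the main result.

**Theorem 3.** *Let $Y\in\mathbb R^n$ be arbitrary and suppose that Assumption 1 holds. Then $\mu^*$ is the kernel mean of a probability measure on $\overline{\Theta_0}$, and for all sufficiently large $m$,*
$$
\big(\mathbb E\|\tilde\mu_m-\mu^*\|_{\mathcal H_\Theta}^2\big)^{1/2}\le m^{-1/2+(\log\log m)^{-1/6}} . \tag{7}
$$
*If $k_\Theta$ is Gaussian and $\Theta_1\supset\Theta_0$, the samples (4) satisfy*
$$
\Big\|\frac1m\sum_{t=1}^m\varphi(\check\theta_t)-\mu^*\Big\|\le2\|\tilde\mu_m-\mu^*\|+m^{-1/2}.
$$

The dimensions, the misfit and the singularity affect only how large $m$ must be. Some dependence of this threshold on the problem is unavoidable, because the simulators used to prove Theorem 2 satisfy Assumption 1. The result is asymptotic. The correction to the exponent decays very slowly, and we make no claim about (3) at practical budgets.

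The exponent $1/2$ is optimal, and some correction to it is necessary.

**Theorem 4.** *Let $n=1$, $\Theta=[0,1]^2$, $r^n(\theta)=\theta^{(1)}$ and $Y=-1$, where superscripts denote coordinates. Let $k_\Theta$ be Gaussian. No sequence of measurable functions $T_m$ of $(\theta_j,y_j)_{j=1}^m$ satisfies $\|T_m-\mu^*\|=O_p(m^{-1/2})$ for every prior that fulfils Assumption 1.*

This bound concerns estimators that access the prior through its samples, as (1) and (3) do.

## 5 Examples

In both examples $k_\Theta$ is Gaussian.

### 5.1 The Linear Benchmark

**Setting.** As in the synthetic experiment of Kisamori et al., take $r(x,\theta)=\theta^{(1)}+\theta^{(2)}x$ with a Gaussian prior. Let $n\ge3$, with inputs not all equal. Then $S$ is a plane.

**Results.** Condition (P) fails for almost every $Y$. Condition (R) fails as well. Injectivity of $r^n$ gives $\|F\|=1$ almost everywhere on $S$, whereas $\|C_{yy}k_y\|\le\int k(y,y')dP(y')\to0$ as $|y|\to\infty$.

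Pythagoras' theorem gives $k(y,Y)=e^{-L^*}k(y,r^*)$ on $S$, so
$$
\hat\mu_\varepsilon(Y)=e^{-L^*}\hat\mu_\varepsilon(r^*).
$$
Observations with the same $r^*$ share a nonzero target. Among them, (1) can be consistent for at most one value of $L^*$. For any given sequence $\varepsilon_m$, it is thus inconsistent for almost every $Y$.

Assumption 1 holds with $\Theta_0$ a large ball, so (7) holds for every $Y$.

### 5.2 A Singular Simulator

**Setting.** Let $n=1$, $r^n(\theta)=\theta^{(1)}\theta^{(2)}$ and $Y<0$, with $\pi$ uniform on $[0,1]^2$. Then $r^*=0$.

**Results.** Given the output $y$, either coordinate has density $1/(t\log(1/y))$ on $[y,1]$. Its second moment is
$$
v(y)=\frac{1-y^2}{2\log(1/y)}=\int_0^1y^{2s}ds,
$$
which decreases to zero as $y\downarrow0$. Lemma 1 gives $\mu^*=\varphi(0)$.

Consider nonnegative weights $w_j$ that sum to one and depend only on the outputs. This covers rejection, nearest-neighbour and smoothed ABC, with any tolerance chosen from the outputs. Pairing with $\varphi(0)$ gives
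$$
\Big\|\sum_jw_j\varphi(\theta_j)-\mu^*\Big\|\ge\sum_jw_j\big(1-k_\Theta(\theta_j,0)\big)\ge c\sum_jw_j(\theta_j^{(1)})^2 .
$$
Since $P([0,t])=t(1+\log(1/t))$, all outputs exceed $m^{-2}$ with probability tending to one. Conditioning on the outputs shows that the expected error is at least $(c-o(1))v(m^{-2})\asymp1/\log m$. On the same simulations, (3) has error $m^{-1/2+o(1)}$.

# Supplementary Materials

## A Proofs

### A.1 Proof of Lemma 1

Put $\ell(y):=|y-Y|_\beta^2/2$. Then $\mu(u)$ is the mean of $F$ under the probability measure $P_u\propto e^{-e^u\ell}P$. Fix an open neighbourhood $O$ of $r^*$. Since $S$ is closed, $\ell$ is coercive and $r^*$ is unique, there is $s>0$ with $\ell\ge\ell(r^*)+2s$ on $S\setminus O$. Hence
$$
P_u(S\setminus O)\le \frac{e^{-e^us}}{P(\ell<\ell(r^*)+s)}\to0 .
$$
The claim follows because $\|F\|\le1$ almost everywhere and $F$ is continuous at $r^*$. ∎

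### A.2 Proof of Theorem 1

For a finite sum $h=\sum_ia_iC_{yy}k_{s_i}$ with $s_i\in S$, condition (R) gives
$$
\Big\|\sum_ia_iF(s_i)\Big\|^2=\langle\xi,h\otimes h\rangle\le\|\xi\|\|h\|^2 .
$$
So $C_{yy}k_y\mapsto F(y)$ extends to a linear operator $A$ with $\|A\|^2\le\|\xi\|$.

**Every observation.** We condition on the outputs, as is usual for linear functionals of ridge regression (see Tuo and Zou, 2024). Put
$$
\hat C:=\frac1m\sum_jk_{y_j}\otimes k_{y_j},\qquad \Delta:=\|\hat C-C_{yy}\|,\qquad \psi:=(\hat C+\varepsilon I)^{-1}k_Y .
$$
Bounding by the Hilbert–Schmidt norm gives $\mathbb E\Delta^2\le1/m$. Evaluating $(\hat C+\varepsilon I)\psi=k_Y$ at the $y_j$ shows that $w_j=\psi(y_j)/m$.

The conditional mean of (1) is therefore $AC_{yy}\hat C\psi=\bar F(Y)-\varepsilon AC_{yy}\psi$. The conditional bias has norm at most
$$
\varepsilon\|A\|\big(\|\hat C\psi\|+\Delta\|\psi\|\big)\le\|A\|(\varepsilon+\Delta).
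$$
The $\varphi(\theta_j)$ are conditionally independent and have norm at most one. So the conditional variance is at most
$$
\sum_jw_j^2=\frac1m\langle k_Y,\hat C(\hat C+\varepsilon I)^{-2}k_Y\rangle\le\frac1{4m\varepsilon}.
$$
Taking expectations proves (5).

**Almost every observation.** Let $\mathcal N_y(\varepsilon):=\langle k_y,(C_{yy}+\varepsilon I)^{-1}k_y\rangle$. Since $C_{yy}+\varepsilon I\preceq(1+\Delta/\varepsilon)(\hat C+\varepsilon I)$, we also have
$$
\sum_jw_j^2\le(1+\Delta/\varepsilon)\,\mathcal N_Y(\varepsilon)/m .
$$
For $\varepsilon=m^{-1/2}$, the mean square error is thus at most $(2\mathcal N_Y(\varepsilon)+4\|\xi\|)/m$.

To bound $\mathcal N_y$, rescale coordinates so that $|\cdot|_\beta$ is Euclidean. The functions $e^{-|y|^2/2}y^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of $\mathcal H$. The projection $\Pi$ onto those with $|\alpha|<\nu$ has rank at most $\nu^n$, and $\|(I-\Pi)k_y\|^2\le|y|^{2\nu}/\nu!$.

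Let $C_t:=\int_{|y|\le t}k_y\otimes k_y\,dP\preceq C_{yy}$. Splitting a trace along $\Pi$ gives
$$
\int_{|y|\le t}\mathcal N_y(\varepsilon)\,dP\le\operatorname{Tr}\big[C_t(C_t+\varepsilon I)^{-1}\big]\le\nu^n+\frac{t^{2\nu}}{\varepsilon\,\nu!}.
$$
With $\nu=2^j$ and $\varepsilon=e^{-\nu}$, the right side is $O(2^{jn})$ for each fixed $t$. Hence $\sum_j2^{-j(n+1)}\mathcal N_y(e^{-2^j})$ is finite $P$-almost everywhere. By monotonicity in $\varepsilon$, we get $\mathcal N_y(\varepsilon)=O(\log^{n+1}(1/\varepsilon))$ at every such $y$. ∎

### A.3 Proof of Theorem 2

**Finite supports.** Let $S=\{s_i\}$ be finite, with masses $p_i$, Gram matrix $\Gamma$ and the interpolants $e_i$ of Sec. 4.1. Put
$$
g_i:=p_i^{-1}\sum_j(\Gamma^{-1})_{ij}F(s_j),\qquad \xi:=\sum_{i,j}\langle g_i,g_j\rangle\,e_i\otimes e_j .
$$
Since $C_{yy}e_i=p_ik_{s_i}$, this $\xi$ satisfies (R).

Choose $x\in(0,3/4)$ with $1+x^4=2x$, and $a>0$ with $e^{-a^2/2}=x$. Take $S=\{-a,0,a\}$. Then
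$$
(-\tfrac12,1,-\tfrac12)\,\Gamma=(0,1-x,0),
$$
which identifies the middle row of $\Gamma^{-1}$. Consequently $\|\xi\|\le B$, for an absolute constant $B$, whenever
$$
P(\{\pm a\})\ge\tfrac14,\qquad P(\{0\})>0,\qquad \big\|F(0)-\tfrac12(F(-a)+F(a))\big\|\le2P(\{0\}). \tag{8}
$$
Condition (P) then holds too. The eigenvalue bound holds because $C_{yy}$ has rank three and trace one.

**Two random simulators.** Let $\eta:=m^{-1/3}/4$ and $s\in\{-1,1\}$. Divide $[0,1]$ into $2\nu$ equal cells and assign outputs to them independently:

- a cell in the left half receives $0$ with probability $\eta(1+s\eta)$, and $-a$ otherwise;
- a cell in the right half receives $0$ with probability $\eta(1-s\eta)$, and $a$ otherwise.

Let $\mu_{\rm l},\mu_{\rm r}$ be the kernel means of the uniform laws on the two halves, and let $\delta:=\|\mu_{\rm l}-\mu_{\rm r}\|\in(0,2]$.

Both $P(\{y\})$ and $P(\{y\})F(y)$ are sums of $2\nu$ independent terms of norm at most $1/(2\nu)$. As $\nu\to\infty$, they concentrate at their means. Thus, in probability, $P(\{0\})\to\eta$, the other two masses have limits at least $11/32$, $F(-a)\to\mu_{\rm l}$, $F(a)\to\mu_{\rm r}$, and
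$$
F(0)\to\mu_s:=\tfrac12(\mu_{\rm l}+\mu_{\rm r})+\tfrac{s\eta}2(\mu_{\rm l}-\mu_{\rm r}).
$$
Fix $\nu$ so large that, for both signs, (8) and $\|F(0)-\mu_s\|\le\eta\delta/4$ hold with probability at least $7/8$.

**Testing.** A run in a previously visited cell gives no information. A run in a new cell reveals a Bernoulli variable whose two possible means differ by $2\eta^2$ and whose variance is at least $\eta/2$. It contributes at most $8\eta^3$ to the Kullback–Leibler divergence.

By the chain rule and Pinsker's inequality, the two laws of the transcript are within $1/4$ in total variation. Since $\|\mu_1-\mu_{-1}\|=\eta\delta$, one sign has $\Pr(\|T-\mu_s\|\ge\eta\delta/2)\ge3/8$. Averaging over simulators, one that satisfies (8) has $\Pr(\|T-F(0)\|\ge\eta\delta/4)\ge1/4$. ∎

### A.4 Proof of Lemma 3

Subtracting $L^*$ from $L$ changes neither $\mu(u)$ nor $\hat\mu(u)$, so we take $L^*=0$. Put
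$$
\mathcal K:=\mathbb R\oplus\mathcal H_\Theta,\qquad \Phi:=(1,\varphi),\qquad V(s):=\mathbb E[\Phi(\vartheta)\mathbf 1\{L(\vartheta)\le s\}].
$$
Facts (S1) and (S2) apply to one test function at a time. The next lemma makes them uniform over $\mathcal K$.

**Lemma 5.** *There are $q\in\mathbb N$, $B\ge1$ and $a_{ji}\in\mathcal K$ with $\|a_{ji}\|\le B^{j+1}$ such that*
$$
V(s)=\sum_{j=0}^\infty\sum_{i=0}^qa_{ji}\,s^{j/q}(\log s)^i,\qquad 0<s\le(2B)^{-q}. \tag{9}
$$

*Proof.* For $q,B\in\mathbb N$, let $E_{q,B}$ be the set of $f\in\mathcal K$ for which $\langle f,V\rangle$ has a representation (9) with real coefficients bounded by $B^{j+1}$.

These sets cover $\mathcal K$. Indeed, for $s<s_0$, Assumption 1 expresses $\langle f,V(s)\rangle$ as the integral over $\Theta_0$ of a subanalytic function of $(s,\theta)$. By (S1) and (S2), for small $s$ it is a polynomial in $\log s$ whose coefficients are meromorphic functions of some $s^{1/q}$ at zero. Since $V$ is bounded, no negative power of $s$ occurs. Replacing $q$ by a multiple makes it at least the degree in $\log s$. Cauchy's estimates then give $f\in E_{q,B}$ for large $B$.

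Each $E_{q,B}$ is convex and symmetric. It is also closed. Given a convergent sequence in it, pass to a subsequence along which all coefficients converge. The terms of (9) are dominated by $B2^{-j}|\log s|^i$, so the representation passes to the limit.

By Baire's theorem, some $E_{q,B}$ has an interior point. It therefore contains a ball of some radius $\delta\le1$ about zero. By scaling, every $f$ has a representation with coefficients bounded by $B^{j+1}\|f\|/\delta$.

The functions $s^{j/q}(\log s)^i$ have distinct orders of magnitude at zero. So the coefficients are unique, and hence linear in $f$. Riesz representation gives the vectors $a_{ji}$. Replacing $B$ by $B/\delta$ completes the proof. ∎

We turn to Lemma 3. The constant $C$ may change between occurrences, but never depends on $j,J,K$ or $u$.

**Numerator and denominator.** Let $V_J$ be the part of (9) with $j<J$, and put $\omega:=2Bs^{1/q}$. For all $s>0$,
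$$
\|V(s)-V_J(s)\|\le C\omega^J(1+|\log s|)^q . \tag{10}
$$
For $\omega\le1$, this follows from $\sum_{j\ge J}(\omega/2)^j\le2\omega^J$. For $\omega>1$, use $\|V\|\le\sqrt2$ and $\sum_{j<J}(\omega/2)^j\le2\omega^J$.

By Fubini's theorem,
$$
W(u):=(Z(u),Z(u)\mu(u))=\int_0^\infty e^{-t}V(te^{-u})\,dt .
$$
The Cauchy–Schwarz inequality gives
$$
\int_0^\infty e^{-t}t^{j/q}(1+|\log t|)^q\,dt\le C\sqrt{(2j)!}\le C2^jj!.
$$
Integrating (10), we obtain for $u\ge1$
$$
\Big\|W(u)-\sum_{j<J}e^{-ju/q}\Psi_j(u)\Big\|\le C^JJ!\,u^qe^{-Ju/q}, \tag{11}
$$
where
$$
\Psi_j(u):=\sum_{i=0}^qa_{ji}\int_0^\infty e^{-t}t^{j/q}(\log t-u)^i\,dt .
$$
Each $\Psi_j$ is a polynomial of degree at most $q$, with coefficients of norm at most $C^{j+1}j!$.

Write $\Psi_j=(z_j,h_j)$. Since $\pi(L\le s)>0$ for all $s>0$, some $a_{ji}$ has nonzero first component. Taking the largest such $i$ for this $j$ shows that $z_j\ne0$. Let $j_0$ be the least index with $z_{j_0}\ne0$, and put $\lambda:=j_0/q$. Then $Z(u)\sim e^{-\lambda u}z_{j_0}(u)$, which gives the lower bound on $Z$.

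Because $\|\mu(u)\|\le1$, we have $h_j=0$ for $j<j_0$ and $\deg h_{j_0}\le\deg z_{j_0}$. Thus $\mu^*=\lim_{u\to\infty}h_{j_0}(u)/z_{j_0}(u)$ exists.

Now multiply $W$ by $e^{\lambda u}$ and rename $\Psi_{j+j_0}$ as $\Psi_j$. Since $(j+j_0)!\le2^{j+j_0}j!\,j_0!$, both (11) and the coefficient bounds persist. We may therefore assume $z_0\ne0$ and $\deg h_0\le\deg z_0$.

**The quotient.** We work in the complexification of $\mathcal K$. Choose $\rho\ge1$ and $c>0$ such that $|z_0(v)|\ge c$ for all complex $v$ with $|v|\ge\rho$. On this region $h_0/z_0$ is bounded, and $\|\Psi_j(v)\|\le C(CJ)^j|v|^q$ for $j<J$.

Hence there is $C_1$, independent of $J$, such that
$$
\sum_{1\le j<J}|x|^j\|\Psi_j(v)\|\le c/2\qquad\text{whenever } |v|\ge\rho,\ |x|\le(C_1J|v|^q)^{-1}.
$$
For these $(x,v)$, the quotient
$$
H(x,v):=\frac{\sum_{j<J}x^jh_j(v)}{\sum_{j<J}x^jz_j(v)}
$$
has a denominator of modulus at least $|z_0(v)|/2$, and $\|H\|\le C$.

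Expand $H(x,v)=\sum_{j\ge0}x^jg_j(v)$. Each $g_j$ is rational, with poles only at zeros of $z_0$. Cauchy's estimate in $x$ gives
$$
\|g_j(v)\|\le C(C_1J|v|^q)^j. \tag{12}
$$
Its Laurent series on $|v|\ge\rho$ therefore has the form
$$
g_j(v)=\sum_{i\ge-qj}g_{ji}v^{-i},\qquad \|g_{ji}\|\le C(C_1J\rho^q)^j\rho^i. \tag{13}
$$
Since $g_0=h_0/z_0$, we have $g_{00}=\mu^*$.

**The remainders.** Put $x=e^{-u/q}$ with $u\ge\max(u_0,J)$. For $u_0$ large, independently of $J$, we have $u\ge2\rho$ and $C_1Ju^qx\le C_1u^{q+1}x\le1/2$.

Let $h$ and $z$ denote the numerator and denominator of $H(x,u)$, and write $W(u)=(W_1,W_2)$. Since $W_2=W_1\mu(u)$,
$$
H(x,u)-\mu(u)=\frac{(h-W_2)-(z-W_1)\mu(u)}{z}.
$$
By (11) and $|z|\ge c/2$, this has norm at most $(Cu^{q+1}x)^J$.

By (12), the terms of $H$ with $j\ge J$ obey a bound of the same form. After enlarging $u_0$, the two errors sum to at most $x^{J/2}$.

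Finally, by (13), the terms with $j<J$ and $i>K$ contribute at most
$$
C\sum_{j<J}2^{-j}\sum_{i>K}(\rho/u)^i\le2C(\rho/u)^K .
$$
This proves (6). ∎

### A.5 Proof of Lemma 4

Let $\mathsf E$ be the shift $\mathsf Eh(u):=h(u+1)$. Then $\Lambda h=[Q(\mathsf E)(u^Kh)](U)/K!$, and the factors of $Q(\mathsf E)$ commute.

The operator $(\mathsf E-1)^K$ maps $u^K$ to $K!$ and annihilates polynomials of lower degree. The other factors fix constants. This proves the first claim.

For a polynomial $p$, we have $(\mathsf E-e^{-a})(e^{-au}p)=e^{-a}e^{-au}(\mathsf E-1)p$. So $(\mathsf E-e^{-a})^{2K}$ annihilates $e^{-au}u^{K-i}$ when $0\le K-i<2K$. This proves the second claim.

The sum of the absolute values of the coefficients is submultiplicative on polynomials. For $a\in\mathcal A$,
$$
\frac{1+e^{-a}}{1-e^{-a}}\le1+\frac2a\le3M .
$$
As $|\mathcal A|\le M^2$, we get $\sum_l|Q_l|\le2^K(3M)^{2U}$. Also $(U+l)^K/K!\le(4eU/K)^K=(4eM^2)^K$. Therefore
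$$
\sum_l|\gamma_l|\le(8eM^2)^K(3M)^{2U}\le(3M)^{5U}. \qquad ∎
$$

### A.6 Proof of Theorem 3

We again take $L^*=0$.

**The limit.** The probability measure proportional to $e^{-e^uL}\pi$ puts mass at most $e^{-e^us_0}/Z(u)\to0$ outside $\Theta_0$. Along some sequence $u\to\infty$, these measures therefore converge weakly to a probability measure $\pi^*$ on $\overline{\Theta_0}$. Functions in $\mathcal H_\Theta$ are bounded and continuous, so $\mu^*=\int\varphi\,d\pi^*$.

**The stochastic term.** Fix $u$. Let $\hat Z$ and $\hat N$ be the sample means of $e^{-e^uL}$ and $\varphi e^{-e^uL}$, and let $Z$ and $N$ be their expectations. Both have root mean square error at most $m^{-1/2}$. Moreover,
$$
\hat\mu(u)-\mu(u)=\frac{(\hat N-N)-(\hat Z-Z)\hat\mu(u)}{Z},\qquad\|\hat\mu(u)\|\le1 .
$$
By Lemma 3, the root mean square of this difference is at most $Ce^{4\lambda U}m^{-1/2}$ for $u_0\le u\le4U$.

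**The bias term.** For large $m$ we have $q\le M$, $qM\le K$ and $U\ge\max(u_0,M)$. Apply (6) with $J=M$. For $1\le j<M$, the exponent $j/q$ belongs to $\mathcal A$, and $-qj>-K$. By Lemma 4, $\Lambda$ maps the double sum in (6) to $\mu^*$.

Minkowski's inequality now gives
$$
\big(\mathbb E\|\tilde\mu_m-\mu^*\|^2\big)^{1/2}\le(3M)^{5U}\Big[Ce^{4\lambda U}m^{-1/2}+C(\rho/U)^K+e^{-MU/(2q)}\Big].
$$
We have $U\sim\tau^{-1/5}\log m$. Consequently $K\log(U/\rho)\sim\log m$ and $MU/\log m\to\infty$. The last two terms in the bracket are thus $o(m^{-1/2})$. Finally,
$$
5U\log(3M)+4\lambda U=O\big(\tau^{-1/5}\log\tau\,\log m\big)=o\big(\tau^{-1/6}\log m\big).
$$
This proves (7).

**Herding.** We use a greedy approximation argument in the manner of Jones (1992). Put
$$
\delta:=\|\tilde\mu_m-\mu^*\|,\qquad v_t:=t\tilde\mu_m-\sum_{j\le t}\varphi(\check\theta_j).
$$
Since $\|\varphi\|\equiv1$, rule (4) minimizes $\|v_{t-1}+\tilde\mu_m-\varphi(\theta)\|^2$ over $\Theta_1$. The minimum is at most the average under $\pi^*$, so
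$$
\|v_t\|^2\le(\|v_{t-1}\|+\delta)^2+1 .
$$
Induction gives $\|v_t\|\le t\delta+\sqrt t$. Take $t=m$, divide by $m$ and use the triangle inequality. ∎

### A.7 Proof of Theorem 4

Consider the Banach space of real power series $a(z)=\sum_ia_iz^i$ with norm $\sum_i2^i|a_i|$. Let $\mathcal U$ be its open ball of radius $1/2$ about zero. For $a\in\mathcal U$, let $\pi_a$ have density
$$
1+a(\theta^{(1)})\chi(\theta^{(2)}),\qquad \chi(t):=\operatorname{sign}(t-\tfrac12).
$$
This density is subanalytic and at least $1/2$, so Assumption 1 holds. By Lemma 1, the target is
$$
\mu_a^*=\mu_0^*+a(0)v,\qquad v:=\int_0^1\varphi(0,t)\chi(t)\,dt .
$$
Here $v\neq0$, because the Gaussian kernel is characteristic.

Suppose that $T_m$ has error $O_p(m^{-1/2})$ for every $a\in\mathcal U$. Then $\mathcal U$ is the union over $B\in\mathbb N$ of the sets
$$
E_B:=\Big\{a\in\mathcal U:\ \pi_a^{\otimes m}\big(\|T_m-\mu_a^*\|>Bm^{-1/2}\big)\le\tfrac14\ \text{ for all }m\Big\}.
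$$
Convergence of $a$ implies uniform convergence of the densities and convergence of the targets. By Fatou's lemma, each $E_B$ is closed in $\mathcal U$. By Baire's theorem, some $E_B$ has an interior point $a$.

Fix an integer $\nu\geq1$ and put
$$
a'(z):=a(z)+\frac{3B}{\|v\|\sqrt m}(1-z)^\nu .
$$
For large $m$, we have $a'\in E_B$. The two targets are $3Bm^{-1/2}$ apart. So the event $\{\|T_m-\mu_a^*\|\le Bm^{-1/2}\}$ has probability at least $3/4$ under $a$ and at most $1/4$ under $a'$. The two sampling laws thus have total variation distance at least $1/2$.

On the other hand,
$$
\mathrm{KL}\big(\pi_{a'}^{\otimes m}\,\|\,\pi_a^{\otimes m}\big)\le2m\int_0^1(a'-a)^2dz=\frac{18B^2}{\|v\|^2(2\nu+1)} .
$$
For $\nu$ large, this contradicts Pinsker's inequality. ∎
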